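# Estimation Risk in Subset Optimization Beyond Normal Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete subset portfolio averages the estimated mean-variance portfolios of all $k$-security subsets of an $N$-security universe, with short sales allowed. Using normal distribution theory, Gillen (2016) bounds its penalty for sampling variance by $O(k^2/T)$, where $T$ is the sample size. This paper proves the bound $O((1+d)/T)$, where $d\le k-1$ measures the risk that two random subsets share. The result needs neither normality nor a restriction on the correlation structure. It assumes i.i.d. returns, standardized portfolio returns with bounded kurtosis and density, bounded variances and Sharpe ratios, and $k\le(1-\delta)T$ with $T$ large. For normal returns the rate is attained whenever $d\ge1$. In a strict $q$-factor model, $d\le q+k^2/N$. Fat tails also create a bias, of order at most $k/T$, that averaging need not remove. For diversified markets with $N\ge T$ and covariance eigenvalues decaying at a power between one and two, a suitable subset size attains the minimax rate of regret among all portfolio rules.

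# 1 Introduction

An investor who follows Markowitz (1952) must estimate means and covariances, and in a large universe the resulting errors can outweigh the gain from optimizing. Gillen (2016) proposes optimizing over small random subsets of securities and averaging the resulting portfolios. His main sampling result (his Theorem 2) says that this complete subset portfolio is unbiased for its population counterpart and loses $O(k^2/T)$ in expected utility to estimation error.

That result leaves two questions open. The first is how much estimation risk averaging removes. A single subset portfolio loses only $O(k/T)$, so the bound displays no benefit from averaging. The second is whether any benefit survives non-normal returns, since the proof rests on moment formulas for normal samples.

This paper answers both in terms of an *effective dimension* $d$: the expected sum of squared canonical correlations between the zero-cost portfolios of two independently drawn subsets. Suppose returns are i.i.d., standardized portfolio returns have bounded kurtosis and density, and variances and Sharpe ratios are bounded. For large $T$ and all $k\le(1-\delta)T$, Theorem 2 shows that

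$$
\text{penalty for sampling variance}=O\!\left(\frac{1+d}{T}\right),
$$

uniformly in the number of securities and their correlation structure. With a fixed number of factors and uncorrelated residuals, the penalty is therefore $O(1/T)$ as long as $k\le\sqrt N$. This improves the earlier bound by a factor of $k^2$, and the bound for one subset by a factor of $k$.

The main difficulty is that uncorrelated returns need not be independent. One extreme month can move all the subset portfolios together, and bounded kurtosis gives no concentration for the quadratic forms that describe this movement. The proof deletes one date and then one security. It controls the second deletion by a geometric inequality, Lemma 1, that holds for every positive definite covariance matrix.

Section 2 sets out the model and reviews earlier work. Section 3 evaluates $d$, states the main theorem, examines its sharpness, and applies it to the choice of subset size. Sections 4 and 5 discuss its limits and conclude. The appendix contains the proofs.

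# 2 Mean-Variance Analysis with Fat-Tailed Returns

The investor observes returns $r_1,\dots,r_T\in\mathbb R^N$ and chooses weights satisfying $\mathbf 1'w=1$, with short sales allowed. Utility is

$$
U(w)=w'\mu-\frac\gamma2w'\Sigma w,\qquad\gamma>0.
$$

Let $w^*$ be the optimal portfolio and $U^*=U(w^*)$. Write $|v|$ for the Euclidean norm, $\|v\|_\Sigma^2=v'\Sigma v$, and $\bar\sigma^2=\max_i\Sigma_{ii}$. Every feasible $w$ satisfies

$$
U^*-U(w)=\frac\gamma2\|w-w^*\|_\Sigma^2.\tag{1}
$$

**Assumption 1.** *Returns are i.i.d. with mean $\mu$ and positive definite covariance matrix $\Sigma$. Whenever $\|v\|_\Sigma=1$, the variable $v'(r_t-\mu)$ has fourth moment at most $\kappa$ and a density bounded by $L$.*

The assumption covers normal returns and Student $t$ returns with more than four degrees of freedom. It also covers mixtures of normal regimes with a common mean and different correlations, provided each regime's covariance matrix lies between fixed positive multiples of $\Sigma$. It requires no symmetry and no representation of returns in terms of independent shocks.

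## 2.1 Estimation Error and Expected Performance

Following Kan and Zhou (2007), an estimated portfolio $\hat w$ is judged by

$$
E\,U(\hat w)=U(E\hat w)-\Pi,\qquad \Pi=\frac\gamma2\operatorname{tr}\big(\Sigma\operatorname{Var}(\hat w)\big).\tag{2}
$$

The *penalty* $\Pi$ is the quantity that Gillen bounds. The *regret* $U^*-E\,U(\hat w)$ compares the portfolio with the optimum over all $N$ securities.

## 2.2 A Brief Review of Related Results

For one sample-optimal portfolio, Okhrin and Schmid (2006) and Kan and Zhou (2007) give exact moments under normality. With Jensen's inequality, these formulas already reduce Gillen's bound to $O(k/T)$ for normal returns and $k\le(1-\delta)T$. The relevant benchmark is thus $k/T$. El Karoui (2010) and Kan and Lassance (2025) show how elliptical fat tails distort a single sample-optimal portfolio, and Lassance et al. (2025) optimize its size. Shen and Wang (2017) also average subset portfolios.

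More is known about the analogous regression method (Elliott et al., 2015). The quantity $d$ comes from that literature: Thanei et al. (2017) and Slawski (2018) use it to express the variance of averaged compressed least squares with a fixed design. There the estimator is linear in the noise and no covariance matrix is estimated.

For random designs, LeJeune et al. (2020) obtain exact formulas with isotropic normal regressors and raise the question of general covariance. Loureiro et al. (2022) obtain proportional limits for correlated normal regressors, and Patil and LeJeune (2024) treat ridge ensembles with asymptotically free sketches. Chen et al. (2026) derive limits for nested models whose regressors are linear transformations of independent variables. Ma and Sun (2026) study the deletion of one observation or one feature from a feature-bagged estimator, with sharp limits in the isotropic normal model. Assumptions like Assumption 1 appear in Mourtada (2022), who analyzes a single least-squares fit.

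To my knowledge, no earlier result gives a finite-sample bound of order $(1+d)/T$ for subset averaging with estimated covariances under conditions on one-dimensional projections alone.

# 3 The Performance of Complete Subset Portfolios

Fix a subset size $2\le k\le N$, denoted $\hat N$ by Gillen. Let $E_S$ denote the uniform average over subsets $S$ of size $k$, and reserve $E$ for expectation over the data. Let $\Sigma_S^{-1}$ be the inverse of the $S$ block of $\Sigma$, padded with zeros. The optimal portfolio on $S$ is

$$
w_S=g_S+\frac1\gamma R_S\mu,\qquad
g_S=\frac{\Sigma_S^{-1}\mathbf 1}{\mathbf 1'\Sigma_S^{-1}\mathbf 1},\qquad
R_S=\Sigma_S^{-1}-\frac{\Sigma_S^{-1}\mathbf 1\mathbf 1'\Sigma_S^{-1}}{\mathbf 1'\Sigma_S^{-1}\mathbf 1}.
$$

Its estimate uses the sample mean $\hat\mu$ and the sample covariance matrix $\hat\Sigma$ with divisor $T-1$:

$$
\hat w_S=\hat g_S+\frac c\gamma\hat R_S\hat\mu,\qquad c=\frac{T-k-1}{T-1}.\tag{3}
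$$

This is the estimator that is unbiased under normality. (Gillen's equation (5) prints $\hat N-1$ where unbiasedness requires $T-1$.) The population and estimated complete subset portfolios are

$$
\bar w=E_Sw_S,\qquad \hat w=E_S\hat w_S .
$$

Write $U_k^*=U(\bar w)$ and $\bar R=E_SR_S$.

## 3.1 Population Subset Portfolios and Their Effective Dimension

Let $V_S$ be the space of vectors supported on $S$ whose entries sum to zero. Then $P_S=\Sigma^{1/2}R_S\Sigma^{1/2}$ is the orthogonal projection onto $\Sigma^{1/2}V_S$.

**Definition 1** (Effective Dimension). *With $\bar P=E_SP_S$ and $S,S'$ drawn independently, the effective dimension is*

$$
d=\operatorname{tr}(\bar P^2)=E_SE_{S'}\operatorname{tr}(P_SP_{S'}).
$$

Since $0\preceq\bar P\preceq I$ and $\operatorname{tr}\bar P=k-1$, we have $d\le k-1$. The first theorem shows that $d$ is often far smaller. It also bounds the utility given up by optimizing over subsets.

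**Theorem 1.** *Let $\Sigma$ be positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let $2\le k\le N$.*

1. *If $\Psi$ is diagonal, $0\prec\Psi\preceq\Sigma$, and $\ell_j$ are the eigenvalues of $\Psi^{-1}\Sigma$, then*
$$d\le\sum_{j=1}^N\min\{1,k\ell_j/N\}^2.$$
*In particular, if $\Sigma=\Lambda\Lambda'+\Omega$ with $\operatorname{rank}\Lambda\le q$ and $\Psi\preceq\Omega\preceq K\Psi$, then $d\le q+K^2k^2/N$.*

2. *For $j<N$, the $j$th largest eigenvalue of $\bar P$ is at least $\frac19\min\{1,k\lambda_{j+1}/(N\bar\sigma^2)\}$.*

3. *The population cost of using subsets satisfies*
$$U^*-U_k^*\le\frac{9\gamma\bar\sigma^2}{2}\cdot\frac{N|w^*|^2}{k}.$$

Parts 1 and 2 determine $1+d$ from the spectrum, up to a factor depending only on $\bar\sigma^2/\lambda_N$. Part 3 gives a cost of $O(1/k)$ when variances are bounded and the optimal portfolio is diversified, in the sense that $|w^*|^2=O(1/N)$.

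Part 3 takes the place of the monotonicity claimed in Gillen's Theorem 1, which fails as stated. Take three securities with variances $2,3,3$, let $\Sigma_{23}=-1$ be the only nonzero covariance, and let the return target be slack. Subsets of size one give variance $2/3$. Subsets of size two give weights $(0.4,0.3,0.3)$ and the larger variance $0.68$.

## 3.2 Sampling Properties Without Normality

The bounds depend on the scale of the problem through

$$
M=1+\gamma^2\max_S\|w_S\|_\Sigma^2\ \le\ 1+\gamma^2\bar\sigma^2+\mu'\Sigma^{-1}\mu .
$$

The inequality follows from $\|w_S\|_\Sigma^2=\|g_S\|_\Sigma^2+\mu'R_S\mu/\gamma^2$. For fixed $\gamma$, $M$ is thus bounded when individual variances and the maximal Sharpe ratio are bounded.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\delta\in(0,1)$. There are constants $T_0=T_0(\delta)$ and $C=C(\kappa,L,\delta)$ such that the following hold whenever $T\ge T_0$ and $2\le k\le\min\{N,(1-\delta)T\}$.*

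1. *The bias of the complete subset portfolio satisfies*
$$\|E\hat w-\bar w\|_\Sigma\le\frac{C\sqrt M}{\gamma}\cdot\frac kT.$$

2. *Each subset portfolio satisfies $\operatorname{Var}(\hat w_S)\preceq CM R_S/(\gamma^2T)$.*

3. *The penalty for the complete subset portfolio satisfies*
$$\Pi\le\frac{CM}{\gamma}\cdot\frac{1+d}{T}.$$

4. *Expected performance satisfies $|E\,U(\hat w)-U_k^*|\le CMk/(\gamma T)$ and*
$$U^*-E\,U(\hat w)\le2(U^*-U_k^*)+\frac{CM}{\gamma}\left(\frac{1+d}{T}+\frac{k^2}{T^2}\right).$$

*The same statements hold for the plug-in rule, which sets $c=1$ in (3).*

Part 3 is the main result. In the factor model of Theorem 1 it gives

$$
\Pi\le\frac{CM}{\gamma T}\left(1+q+\frac{K^2k^2}{N}\right).
$$

The investor pays for each factor and for the roughly $k^2/N$ securities that two subsets have in common. The remaining sampling variance is diversified, even when shocks are dependent in their tails.

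The next proposition shows that the rate in Part 1 cannot be improved in general, and that the rate in Part 3 cannot be improved when $d\ge1$.

**Proposition 1.** *Let $k$ and $T$ be as in Theorem 2, and let $c$ be as in (3).*

1. *For normal returns with any $\mu$ and any positive definite $\Sigma$, we have $E\hat w=\bar w$ and*
$$\frac{d}{2\gamma T}\ \le\ U_k^*-E\,U(\hat w)=\Pi\ \le\ \frac{CM(1+d)}{\gamma T}.$$

2. *For every such $\mu$ and $\Sigma$ there is a distribution satisfying Assumption 1, with $\kappa=6$ and $L=1$, for which*
$$\|E\hat w-\bar w\|_\Sigma\ge\frac{k}{2\gamma T}\|\bar R\mu\|_\Sigma\qquad\text{whenever }18\le k\le T/22.$$

To interpret Part 2, suppose $\lambda_2\ge N\bar\sigma^2/k$, as holds for large $k$ with two pervasive factors. Let $\Sigma^{-1/2}\mu$ be a leading unit eigenvector of $\bar P$. Then $M\le2+\gamma^2\bar\sigma^2$, and by Theorem 1 the bias is at least $k/(18\gamma T)$, even if $d$ stays bounded. Gillen's unbiasedness claim therefore does not extend to fat-tailed returns.

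## 3.3 Choosing the Subset Size and the Number of Subsets

Balancing a cost of $1/k$ against a penalty of $k^2/T$ leads Gillen to subsets of size $T^{1/3}$. The smaller penalty calls for larger subsets.

Fix $\gamma>0$, $\kappa\ge3$, $L\ge1$ and $\beta\ge1$. Let $\mathcal M_\beta$ contain the return distributions that satisfy Assumption 1 and

$$
\bar\sigma^2\le1,\qquad \tfrac12\le\lambda_j\le1+Nj^{-\beta}\ \text{ for all }j,\qquad N|w^*|^2\le2.
$$

These markets have diversified optimal portfolios and any number of factors of declining strength.

**Theorem 3.** *Suppose $1\le\beta\le2$, $N\ge T$, and $T$ is sufficiently large. There is a constant $C=C(\gamma,\kappa,L,\beta)$ with the following properties.*

1. *With $k=\lceil T^{\beta/(\beta+1)}\rceil$, the complete subset portfolio has regret at most $CT^{-\beta/(\beta+1)}$ throughout $\mathcal M_\beta$.*

2. *Every portfolio rule, even one that knows $\Sigma$, has regret at least $C^{-1}T^{-\beta/(\beta+1)}$ somewhere in $\mathcal M_\beta$.*

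3. *For any $2\le k\le T/4$, the complete subset portfolio has regret at least $1/(Ck)$ somewhere in $\mathcal M_\beta$.*

*If $N\ge T^2$ and the class is restricted to normal distributions, the conclusions hold for every fixed $\beta\ge1$.*

At $\beta=2$, for example, subsets of size $T^{2/3}$ attain the optimal regret rate $T^{-2/3}$. Subsets of size $T^{1/3}$ have worst-case regret of order at least $T^{-1/3}$.

In practice the investor averages $B$ independently drawn subsets. Conditioning on the data shows that this lowers expected utility by exactly $\frac{\gamma}{2B}E\,E_S\|\hat w_S-\hat w\|_\Sigma^2$. Under the conditions of Theorem 2, its first two parts give $E\|\hat w_S\|_\Sigma^2\le CM/\gamma^2$, so the added loss is at most $CM/(\gamma B)$. Hence $B\ge T/(1+d)$ subsets preserve the utility bounds, however large $N$ is.

# 4 Limitations and Potential Extensions

The results concern rates. The constants are not optimized, and the proof takes $T_0=3000/\delta^2$, so it gives no numerical guarantee for a sixty-month sample. The upper and lower bounds on the penalty need not match when $d<1$. Subset sizes with $k/T\to1$, serially dependent returns and short-sale constraints are not covered. The subset size in Theorem 3 depends on $\beta$, and choosing it from the data is a natural next step.

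# 5 Conclusion

For i.i.d. returns with bounded kurtosis and density, and subset sizes up to a fixed fraction of a large sample, the sampling variance of a complete subset portfolio is controlled by the risk that different subsets share. Averaging can thus diversify estimation risk without normality or independent shocks. It need not diversify the bias caused by fat tails, but in the markets of Theorem 3 that bias is small enough for subset optimization to attain the best possible rate.

# Appendix A1: Proofs

Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm over the data. Recall that $0\preceq X\preceq Y$ implies $\|X\|_F\le\|Y\|_F$. The constant $C$ may change between lines. The notation $V_S,P_S$ extends to nonempty sets of any size.

Two standard variance inequalities are used. The first is due to Efron and Stein (1981). If $Z$ is a symmetric square-integrable function of $T$ i.i.d. observations, and $Z^0$ is a square-integrable function of the first $T-1$, then

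$$
\operatorname{Var}(Z)\le T\,E(Z-Z^0)^2.\tag{4}
$$

The second concerns a function $\phi$ of $k$-sets and any function $\psi$ of $(k-1)$-sets:

$$
\operatorname{Var}_S\phi(S)\le E_S\sum_{i\in S}\big(\phi(S)-\psi(S\setminus i)\big)^2.\tag{5}
$$

For $k=N$ this is trivial. For $k<N$, the chain that swaps a uniform member of $S$ with a uniform nonmember has spectral gap $N/(k(N-k))$ (Diaconis and Shahshahani, 1987). Allowing the deleted member to be redrawn makes the gap $N/(k(N-k+1))\ge1/k$. The Dirichlet form of this second chain is the average of $\operatorname{Var}(\phi(S)\mid S\setminus i)$, with $i$ uniform in $S$. A conditional variance is at most the mean squared distance to $\psi(S\setminus i)$, which gives (5).

Both inequalities extend to vectors by summing over coordinates.

## A1.1 Proof of Theorem 1

The proof compares $\bar R$ with ridge-regularized inverses. Dereziński and Rebrova (2022) give comparisons of this type for sub-Gaussian sketches. The convexity step below parallels Opper and Vivarelli (1999), and the random trial portfolios follow Maurey's sampling argument (Pisier, 1981). The starting point is

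$$
a'R_Sa=\max_{v\in V_S}\,(2a'v-v'\Sigma v).\tag{6}
$$

*Part 1.* Let $v_S$ attain (6) and put $\bar v=E_Sv_S$. A security belongs to $S$ with probability $k/N$, so Cauchy–Schwarz gives $E_Sv_{S,i}^2\ge(N/k)\bar v_i^2$. Apply this to $\Psi$ and Jensen's inequality to $\Sigma-\Psi$:

$$
a'\bar Ra\le2a'\bar v-\bar v'\big(\Sigma+(N/k-1)\Psi\big)\bar v\le a'\big(\Sigma+(N/k-1)\Psi\big)^{-1}a.
$$

Thus $\bar P$ is dominated by a matrix with eigenvalues $\ell_j/(\ell_j+N/k-1)$. Since $\ell_j\ge1$, these are at most $\min\{1,k\ell_j/N\}$. In the factor model, all but $q$ of the $\ell_j$ are at most $K$.

*Part 2.* Let $O_S$ be the Euclidean projection onto $V_S$. Symmetry and a trace calculation show that $E_SO_S$ is $(k-1)/(N-1)$ times the projection onto $\mathbf 1^\perp$. For $v\perp\mathbf 1$, the vector $v^S=\frac{N-1}{k-1}O_Sv$ therefore has mean $v$. Direct calculation gives

$$
(O_S-O_{S\setminus i})v=(O_Sv)_i\left(\mathbf 1_{\{i\}}-\frac{\mathbf 1_{S\setminus i}}{k-1}\right),
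$$

and the vector in parentheses has $\Sigma$-norm at most $2\bar\sigma$. By (5),

$$
E_S\|v^S-v\|_\Sigma^2\le4\bar\sigma^2\frac{N-1}{k-1}|v|^2\le\eta|v|^2,\qquad\eta=\frac{8\bar\sigma^2N}{k}.\tag{7}
$$

Using $v^S$ in (6) gives $a'\bar Ra\ge2a'v-v'(\Sigma+\eta I)v$. Let the columns of $W$ be an orthonormal basis of $\mathbf 1^\perp$. Maximizing over $v$ yields

$$
\bar P\succeq\Sigma^{1/2}W(W'\Sigma W+\eta I)^{-1}W'\Sigma^{1/2}.
$$

The nonzero eigenvalues on the right are $s_j/(s_j+\eta)$, where $s_j$ are the eigenvalues of $W'\Sigma W$. Interlacing gives $s_j\ge\lambda_{j+1}$. The claim follows from $s/(s+8t)\ge\frac19\min\{1,s/t\}$.

*Part 3.* Write $w^*=\mathbf 1/N+v$. The portfolio $\tilde w_S=\mathbf 1_S/k+v^S$ is feasible on $S$ and has mean $w^*$. Inequality (5), with $\psi(S\setminus i)=\mathbf 1_{S\setminus i}/k$, gives $E_S\|\mathbf 1_S/k-\mathbf 1/N\|_\Sigma^2\le\bar\sigma^2/k$. Together with (7),

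$$
E_S\|\tilde w_S-w^*\|_\Sigma^2\le\frac{\bar\sigma^2}{k}\big(1+\sqrt{8N}|v|\big)^2\le\frac{9\bar\sigma^2}{k}(1+N|v|^2)=\frac{9\bar\sigma^2N|w^*|^2}{k}.
$$

Finally, $U(\bar w)\ge E_SU(w_S)\ge E_SU(\tilde w_S)$, and (1) completes the proof. $\square$

## A1.2 An Inequality for Hedged Securities

Let $a_i$ be the $i$th column of $\Sigma^{1/2}$. For a nonempty set $H$, let $h(i|H)$ be $a_i$ minus its projection onto the affine hull of $\{a_j:j\in H\}$. Its length $\sigma(i|H)$ is the volatility left after hedging security $i$ with a fully invested portfolio on $H$. For $i\notin H$, put $\nu(i|H)=h(i|H)/\sigma(i|H)$.

Abbreviate $\nu_{S,i}=\nu(i|S\setminus i)$, so that $P_S-P_{S\setminus i}=\nu_{S,i}\nu_{S,i}'$. These $k$ unit vectors can be nearly parallel. The lemma shows that on average they can align only to the extent that $d$ is large.

**Lemma 1.** *For every positive definite $\Sigma$ and $2\le k\le N$, there are matrices $Q_S\succeq0$ such that*

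$$
\sum_{i\in S}\nu_{S,i}\nu_{S,i}'\preceq4P_S+Q_S,\qquad E_S\operatorname{tr}Q_S\le6(1+d).
$$

*Proof.* Put $\varphi(s,t)=(1-t/s)_+$. The elementary inequality $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$ gives

$$
\varphi(s,u)\le\varphi(s,t)+\varphi(t,u).\tag{8}
$$

**Step 1: two fixed sets.** For any set $D$ with at least two members and any nonempty $S'$, we claim that

$$
\sum_{i\in D}\varphi\big(\sigma(i|D\setminus i),\sigma(i|S')\big)\le1+\operatorname{tr}(P_DP_{S'}).\tag{9}
$$

Let $J\subseteq D$ index the positive terms, and assume it is nonempty. A vector in the range of $P_J$ has the form $x=\sum_{i\in J}v_ia_i$ with $\sum_iv_i=0$. It satisfies

$$
\nu_{D,i}'x=v_i\,\sigma(i|D\setminus i),\qquad(I-P_{S'})x=\sum_{i\in J}v_i\,h(i|S').
$$

Consequently,

$$
(I-P_{S'})P_J=\sum_{i\in J}\frac{h(i|S')\,\nu_{D,i}'P_J}{\sigma(i|D\setminus i)}.
$$

Taking traces gives

$$
|J|-1-\operatorname{tr}(P_JP_{S'})\le\sum_{i\in J}\frac{\sigma(i|S')}{\sigma(i|D\setminus i)}.
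$$

Since $P_J\preceq P_D$, this proves (9).

**Step 2: two random sets.** Fix $1\le m\le k-1$ and draw $i$ uniformly. Given $i$, let $H$ and $H'$ be independent uniform subsets of the other securities, of sizes $m$ and $k-1$. Writing $\mathbb E$ for expectation over such draws,

$$
\mathbb E\,\varphi\big(\sigma(i|H),\sigma(i|H')\big)\le\frac{1+d}{m+1}.\tag{10}
$$

To see this, average (9) over independent uniform sets $D$ and $S'$ of sizes $m+1$ and $k$. The right side averages to at most $1+d$, because $D$ can be enlarged to a uniform $k$-set. Now take $i$ uniform in $D$, put $H=D\setminus i$, and draw $H'$ as a uniform $(k-1)$-subset of $S'\setminus i$. The triple $(i,H,H')$ has the required law, and $\sigma(i|H')\ge\sigma(i|S')$. This gives (10).

Next suppose that $H$ and $H'$ have the same conditional marginals as before but are coupled arbitrarily. Draw a further uniform $(k-1)$-set $H''$ of the other securities, independent of both given $i$. Apply (8) with $\sigma(i|H'')$ in the middle, and then (10) to each term:

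$$
\mathbb E\,\varphi\big(\sigma(i|H),\sigma(i|H')\big)\le(1+d)\left(\frac1{m+1}+\frac1k\right).\tag{11}
$$

**Step 3: splitting the subset.** Split $S$ uniformly at random into halves of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. For $i\in S$, let $H_i$ be the half that does not contain $i$, and put

$$
t_i=\frac{\sigma(i|S\setminus i)}{\sigma(i|H_i)}\in(0,1].
$$

Apply (11) to a uniform member $i$ of each half, with $H=H_i$ and $H'=S\setminus i$. Since $|H_i|+1\ge k/2$,

$$
\mathbb E\sum_{i\in S}(1-t_i)\le3(1+d).\tag{12}
$$

Fix one half. As $i$ ranges over it, let $X$ have columns $\nu_{S,i}$ and let $Y$ have columns $\nu(i|H_i)$. For distinct $i,j$ in this half, $\nu(i|H_i)$ lies in the range of $P_{S\setminus j}$ and is thus orthogonal to $\nu_{S,j}$. Also $\nu_{S,i}'\nu(i|H_i)=t_i$. Hence $X'Y=\operatorname{diag}(t_i)$, and

$$
X'X=(X-Y)'(X-Y)+2\operatorname{diag}(t_i)-Y'Y\preceq2I+(X-Y)'(X-Y).
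$$

By monotonicity of eigenvalues, the positive part $(XX'-2I)_+$ has trace at most $\|X-Y\|_F^2=2\sum_i(1-t_i)$. The columns of $X$ lie in the range of $P_S$, so $XX'\preceq2P_S+(XX'-2I)_+$.

Add these inequalities for the two halves and average over the split. Let $Q_S$ be the averaged sum of the two positive parts. Then (12) gives the trace bound. $\square$

## A1.3 Moments of the Inverse Sample Covariance

Put $n=T-1$ and $z_t=\Sigma^{-1/2}(r_t-\mu)$. From the first $n$ dates form

$$
e=\frac1n\sum_{t\le n}z_t,\qquad A=\frac1n\sum_{t\le n}(z_t-e)(z_t-e)'.
$$

Let $b_S$ be the least number $b\ge1$ for which

$$
|x|^2+(e'x)^2\le b\,x'Ax\qquad\text{for all }x\in\operatorname{span}\{a_i:i\in S\}.\tag{13}
$$

The next lemma is a variant of the bounds of Mourtada (2022). Its proof borrows from that paper and from Oliveira (2016) the idea of averaging a quadratic form over nearby directions.

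**Lemma 2.** *Under Assumption 1, if $k\le(1-\delta)T$ and $T\ge3000/\delta^2$, then $\|b_S\|_{45}\le C(L,\delta)$ for every $k$-set $S$.*

*Proof.* Project the $z_t$ onto the span in (13), and identify that span with $\mathbb R^k$. Let $\lambda$ be the smallest eigenvalue of the resulting matrix $A$. Put $m=\lceil(1-\delta/4)n\rceil$, so that $m-1-k\ge\delta n/2$ and $m-1\ge n/2$. For a set $\mathcal I$ of $m$ dates with sample mean $\bar z_{\mathcal I}$, put

$$
A_{\mathcal I}=\frac1n\sum_{t\in\mathcal I}(z_t-\bar z_{\mathcal I})(z_t-\bar z_{\mathcal I})'\preceq A.
$$

Fix $0<s\le1/2$ and $u\ge1$.

If $|v|\ge1/2$, the variables $v'z_t$ have densities bounded by $2L$. Condition on one of those with $t\in\mathcal I$. The event $v'A_{\mathcal I}v\le4s^2$ confines the other $m-1$ to an ellipsoid whose volume is $\sqrt m$ times that of a ball of radius $2s\sqrt n$. A ball of radius $\varrho$ in $\mathbb R^j$ has volume at most $(5\varrho/\sqrt j)^j$. Hence

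$$
\Pr(v'A_{\mathcal I}v\le4s^2)\le C^ns^{m-1}.\tag{14}
$$

Suppose that $\operatorname{tr}A_{\mathcal I}\le uk$ and that $v_0'A_{\mathcal I}v_0\le s^2$ for some unit vector $v_0$. Over the ball of radius $s/\sqrt u$ around $v_0$, the average of $v'A_{\mathcal I}v$ is at most $2s^2$. At least half of this ball therefore satisfies $v'A_{\mathcal I}v\le4s^2$, and the ball lies in the annulus $1/2\le|v|\le3/2$. Integrating (14) over the annulus and applying Markov's inequality gives

$$
\Pr\big(\operatorname{tr}A_{\mathcal I}\le uk,\ \lambda_{\min}(A_{\mathcal I})\le s^2\big)\le2\left(\frac{3\sqrt u}{2s}\right)^kC^ns^{m-1}\le C^nu^{n/2}s^{\delta n/2}.
$$

Some $\mathcal I$ has $\operatorname{tr}A_{\mathcal I}\le uk$ unless at least $\delta n/4$ dates have $|z_t|^2>uk$. That exception has probability at most $2^nu^{-\delta n/4}$. Take $u=s^{-\delta/2}$ and a union bound over $\mathcal I$:

$$
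\Pr(\lambda\le s^2)\le\big(Cs^{\delta^2/8}\big)^n.
$$

Since $n\ge2880/\delta^2$, it follows that $\Pr(1/\lambda\ge t)\le Ct^{-180}$ for $t\ge4$. Thus $\|1/\lambda\|_{90}\le C$.

To handle $e$, divide the dates into 180 blocks, each of size at least $n/360$, with means $e_j$. Jensen's inequality gives $(x'(e_j-e))^2\le360\,x'Ax$. Therefore

$$
b_S\le720+\frac{1+2\min_j|e_j|^2}{\lambda}.
$$

The block means are independent and $E|e_j|^2\le360$, so $\Pr(\min_j|e_j|^2>t)\le(360/t)^{180}$. The minimum is thus bounded in $L^{90}$, and Hölder's inequality completes the proof. $\square$

## A1.4 Proof of Theorem 2

Multiplying returns by $\gamma$ and setting risk aversion to one multiplies utility by $\gamma$. It leaves the weights, $d$, $M$ and Assumption 1 unchanged. We may therefore take $\gamma=1$. The proof uses only that $0\le c\le1$ and $1-c\le k/n$.

Put $\theta=\Sigma^{-1/2}\mu$, $z=z_T$ and $y=z-e$. Let $E_0$ denote expectation conditional on the first $n$ dates. Thus $E_0z=0$, $E_0zz'=I$ and $E_0(v'z)^4\le\kappa|v|^4$.

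**Step 1: deleting one date.** The sample mean and covariance of $z_1,\dots,z_T$ are

$$
\hat e=e+y/T,\qquad\hat A=A+yy'/T.
$$

The vector $\hat x_S=\Sigma^{1/2}\hat w_S$ minimizes $\frac12x'\hat Ax-c(\theta+\hat e)'x$ over the affine hull of $\{a_i:i\in S\}$. Let $x_S$ minimize $\frac12x'Ax-c(\theta+e)'x$ over the same set. It depends only on the first $n$ dates.

Let $G_S$ be the inverse of $P_SAP_S$ on the range of $P_S$, extended by zero. By (13),

$$
0\preceq G_S\preceq b_SP_S,\qquad e'G_Se\le b_S,\qquad|G_Se|\le b_S.\tag{15}
$$

Define $f_S=c-y'\hat x_S$ and $f_S^0=c-y'x_S$. Subtracting the two first-order conditions gives

$$
\hat x_S-x_S=\frac{f_S\,G_Sy}{T},\qquad f_S=\frac{f_S^0}{1+y'G_Sy/T}.\tag{16}
$$

Put $F_S=1+b_S\,x_S'Ax_S$. By (13), $|x_S|^2+(e'x_S)^2\le F_S$, and so

$$
E_0f_S^4\le E_0(f_S^0)^4\le CF_S^2.\tag{17}
$$

To bound $F_S$, write $x_S=x^g+cG_S(\theta+e)$, where $x^g$ minimizes $x'Ax$ on the affine hull. Then $P_SAx^g=0$. Comparing $x^g$ with $\tilde g=\Sigma^{1/2}g_S$ gives

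$$
x_S'Ax_S\le\tilde g'A\tilde g+2b_S|P_S\theta|^2+2b_S.
$$

We have $1+|\tilde g|^2+|P_S\theta|^2\le M$, and hence $F_S\le b_S^2(\tilde g'A\tilde g+3M)$. Moreover $\tilde g'A\tilde g\le n^{-1}\sum_{t\le n}(\tilde g'z_t)^2$, whose $L^2$ norm is at most $\sqrt\kappa M$. Lemma 2 and Hölder's inequality now give

$$
\|F_S\|_{5/3}\le CM\|b_S\|_{20}^2\le CM,\qquad E(F_Sb_S^2)\le\|F_S\|_{5/3}\|b_S\|_5^2\le CM.\tag{18}
$$

**Step 2: proof of Part 2.** For any fixed $v$, (15), (17) and (18) give

$$
E\big[f_S^2(v'G_Sy)^2\big]\le C\,E(F_Sb_S^2)\,|P_Sv|^2\le CM|P_Sv|^2.\tag{19}
$$

In particular, $x_S$ and $\hat x_S$ are square integrable. By (4) and (16), $\operatorname{Var}(\hat x_S)\preceq CMP_S/T$, which is Part 2.

**Step 3: reducing Part 3 to a matrix bound.** Apply (4) to the average of (16):

$$
2\Pi\le\frac1TE\big|E_Sf_SG_Sy\big|^2\le\frac2TE\big|E_Sf_SG_Sz\big|^2+\frac2TE\big|E_Sf_SG_Se\big|^2.
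$$

The last expectation is at most $CM$ by Jensen's inequality, (15), (17) and (18). For the other, define

$$
\Gamma=E_S\big[G_Szz'G_S\big],\qquad Z=\big(E_0\|\Gamma\|_F^2\big)^{1/2}.
$$

Cauchy–Schwarz over $S$, applied in each unit direction, gives

$$
|E_Sf_SG_Sz|^2\le(E_Sf_S^2)\,\lambda_{\max}(\Gamma)\le(E_Sf_S^2)\,\|\Gamma\|_F.
$$

By (17), the conditional expectation of the right side is at most $C(E_SF_S)Z$. Hölder's inequality and (18) yield

$$
\Pi\le\frac{CM}{T}\big(1+\|Z\|_{5/2}\big).\tag{20}
$$

It remains to prove that $\|Z\|_{5/2}\le C(1+d)$. We use the following bound, valid for $p\ge2$ and nonnegative random variables $\xi_S$:

$$
\Big\|\,\|E_S\xi_SP_S\|_F\Big\|_p\le\sqrt d\,\max_S\|\xi_S\|_p.\tag{21}
$$

Indeed, the squared Frobenius norm equals $E_SE_{S'}\xi_S\xi_{S'}\operatorname{tr}(P_SP_{S'})$. The traces are nonnegative, so the triangle inequality in $L^{p/2}$ and Cauchy–Schwarz give (21).

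**Step 4: deleting one security.** The range of $P_{S\setminus i}$ is the hyperplane orthogonal to $\nu_{S,i}$ within the range of $P_S$. The formula for the inverse of a quadratic form restricted to a hyperplane gives

$$
G_S-G_{S\setminus i}=u_{S,i}u_{S,i}',\qquad u_{S,i}=\frac{G_S\nu_{S,i}}{(\nu_{S,i}'G_S\nu_{S,i})^{1/2}}.
$$

Put $\bar G=E_SG_S$. Apply (5) to $\phi(S)=v'G_Sz$ and $\psi(S\setminus i)=v'G_{S\setminus i}z$, for each $v$:

$$
\Gamma\preceq\bar Gzz'\bar G+E_S\sum_{i\in S}(u_{S,i}'z)^2\,u_{S,i}u_{S,i}'.
$$

Expand the squared Frobenius norm of each term and use $E_0(u'z)^2(v'z)^2\le\kappa|u|^2|v|^2$. This gives

$$
Z\le\sqrt\kappa\,\|\bar G\|_F^2+\sqrt\kappa\,\Big\|E_S\sum_{i\in S}|u_{S,i}|^2u_{S,i}u_{S,i}'\Big\|_F.\tag{22}
$$

Since $\bar G\preceq E_Sb_SP_S$, inequality (21) with $p=5$ shows that the first term has $L^{5/2}$ norm at most $Cd$.

**Step 5: from sample hedges to population hedges.** Fix $S$ and drop it from the subscripts of $u_{S,i}$ and $\nu_{S,i}$. Put

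$$
s_i=\frac1n\sum_{t\le n}(\nu_i'z_t)^2,\qquad Y_S=\Big(\sum_{i\in S}(s_i-1)^2\Big)^{1/3}.
$$

Then $EY_S^3\le\kappa k/n\le\kappa$. At most $Y_S$ indices satisfy $s_i>1+Y_S$.

Cauchy–Schwarz gives $(\nu_i'G_S\nu_i)(\nu_i'A\nu_i)\ge1$, and $\nu_i'A\nu_i\le s_i$. We therefore have two bounds:

$$
u_iu_i'\preceq s_i\,G_S\nu_i\nu_i'G_S,\qquad u_iu_i'\preceq G_S\preceq b_SP_S.
$$

Use the first when $s_i\le1+Y_S$ and the second otherwise. Lemma 1 gives

$$
\sum_{i\in S}u_iu_i'\preceq(1+Y_S)\big(5b_S^2P_S+G_SQ_SG_S\big).
$$

Also $|u_i|^2\le b_S$ and $\|G_SQ_SG_S\|_F\le b_S^2\operatorname{tr}Q_S$. With $\xi_S=(1+Y_S)b_S^3$, the last Frobenius norm in (22) is thus at most

$$
5\|E_S\xi_SP_S\|_F+E_S\big[\xi_S\operatorname{tr}Q_S\big].
$$

By Hölder's inequality, $\|\xi_S\|_{5/2}\le\|1+Y_S\|_3\|b_S\|_{45}^3\le C$. The matrices $Q_S$ do not depend on the data. By (21) and Lemma 1, the last display therefore has $L^{5/2}$ norm at most $C(\sqrt d+1+d)$. Hence $\|Z\|_{5/2}\le C(1+d)$, and (20) proves Part 3.

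**Step 6: proof of Part 1.** The first-order condition for $\hat x_S$ reads

$$
cP_S\theta=P_S(\hat A\hat x_S-c\hat e)=\frac1T\sum_{t=1}^TP_Sz_t\left(\frac Tn(z_t-\hat e)'\hat x_S-c\right).
$$

The summands are identically distributed. Since $z_T-\hat e=ny/T$, the last one is the integrable vector $-P_Szf_S$. Hence $E[P_Szf_S]=-cP_S\theta$. On the other hand, $E_0[zf_S^0]=-x_S$.

The population vector $x_S^*=\Sigma^{1/2}w_S$ satisfies $P_Sx_S^*=P_S\theta$, and $x_S-x_S^*$ lies in the range of $P_S$. Combining these facts with (16) gives

$$
\Delta_S:=E\hat x_S-x_S^*=E\big[P_Sz(f_S-f_S^0)\big]-(1-c)P_S\theta+\frac1TE[f_SG_Sy].
$$

For the first term, (15) and (16) give

$$
|f_S-f_S^0|\le|f_S^0|\,\frac{y'G_Sy}{T},\qquad\big(E_0(y'G_Sy)^2\big)^{1/2}\le2\sqrt\kappa\operatorname{tr}G_S+2b_S\le Ckb_S.
$$

Take its inner product with a unit vector and apply Hölder's inequality conditionally, with exponents $4,4,2$. Its norm is then at most $C(k/T)E(b_SF_S^{1/2})\le C\sqrt M\,k/T$. The second term has norm at most $\sqrt M\,k/n$. The third has norm at most $C\sqrt M/T$ by (19). Thus $|\Delta_S|\le C\sqrt M\,k/T$, and averaging over $S$ proves Part 1.

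**Step 7: proof of Part 4.** Put $\Delta=E_S\Delta_S$ and $\bar x=\Sigma^{1/2}\bar w$. Each $\Delta_S$ lies in the range of $P_S$, so (2) gives

$$
E\,U(\hat w)-U_k^*=E_S\big[(P_S\theta-\bar x)'\Delta_S\big]-\tfrac12|\Delta|^2-\Pi.
$$

Both $|P_S\theta|$ and $|\bar x|$ are at most $\sqrt M$, and $1+d\le k$. Each term is therefore at most $CMk/T$ in absolute value.

Finally, (1) and (2) give $U^*-E\,U(\hat w)\le2(U^*-U_k^*)+|\Delta|^2+\Pi$. Parts 1 and 3 complete the proof. $\square$

## A1.5 Proof of Proposition 1

Take $z_t=\sqrt{\tau_t}\,\zeta_t$, where the $\zeta_t$ are standard normal vectors and the $\tau_t$ are i.i.d. and independent of them. In Part 1, $\tau_t=1$. In Part 2, $\tau_t=3$ with probability $1/5$ and $\tau_t=1/2$ otherwise. In that case

$$
E\tau=1,\qquad E\tau^2=2,\qquad E\tau^3=11/2,
$$

and Assumption 1 holds with $\kappa=6$ and $L=1$. Since $\hat R_S\preceq b_SR_S$, Lemma 2 ensures that the expectations below exist.

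Three symmetries identify the mean of $\hat w$.

- We have $\hat g_S-g_S=-\hat R_S\hat\Sigma g_S$, and $\Sigma^{1/2}g_S$ is orthogonal to the range of $P_S$. Reflecting every $z_t$ along $\Sigma^{1/2}g_S$ reverses the sign of this difference. Hence $E\hat g_S=g_S$.
- Reversing the signs of all the $z_t$ gives $E[\hat R_S(\hat\mu-\mu)]=0$.
- Invariance under orthogonal maps of the range of $P_S$ gives $E\hat R_S=\rho R_S$, for a scalar $\rho$ that does not depend on $S$.

Therefore

$$
E\hat w-\bar w=(c\rho-1)\bar R\mu/\gamma.\tag{23}
$$

In orthonormal coordinates on the range of $P_S$, we have $\rho=(T-1)E[1/\mathrm{RSS}]$. Here RSS is the residual sum of squares from regressing the first coordinate of $z_t$ on a constant and the other $p=k-2$ coordinates.

*Part 1.* Under normality, $\mathrm{RSS}\sim\chi^2_{T-k+1}$, so $c\rho=1$. Moreover $\hat\mu$ is independent of $\hat\Sigma$, which gives $E[\hat w\mid\hat\mu]=E_Sg_S+\bar R\hat\mu/\gamma$. Conditioning reduces variance, so

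$$
\Pi\ge\frac{\operatorname{tr}(\Sigma\bar R\Sigma\bar R)}{2\gamma T}=\frac d{2\gamma T}.
$$

The upper bound is Theorem 2.

*Part 2.* Let $X$ be the $T\times p$ matrix of the other coordinates, let $H$ project onto the span of $X$ and the constant, and put $D=\operatorname{diag}(\tau_t)$. Conditioning on $X$ and $D$ gives $E\,\mathrm{RSS}=T-E\operatorname{tr}(DH)$.

Since $2t-t^2\le1$, we have $H\succeq2XX'/T-(XX')^2/T^2$. Normal moments give

$$
E\operatorname{tr}(DXX')=2Tp,\qquad E\operatorname{tr}\big(D(XX')^2\big)=T\left(\tfrac{11}2p(p+2)+2(T-1)p\right).
$$

Thus $E\operatorname{tr}(DH)\ge p\,(2-11k/(2T))\ge7p/4$ when $T\ge22k$. By Jensen's inequality,

$$
c\rho-1\ge\frac{T-k-1}{T-7(k-2)/4}-1\ge\frac{3k/4-9/2}{T}\ge\frac k{2T}
$$

for $k\ge18$. Substituting in (23) finishes the proof. $\square$

## A1.6 Proof of Theorem 3

*Part 1.* Since $\mu-\gamma\Sigma w^*$ is a multiple of $\mathbf 1$,

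$$
\mu'R_S\mu/\gamma^2=|P_S\Sigma^{1/2}w^*|^2\le\|w^*\|_\Sigma^2\le\bar\sigma^2N|w^*|^2\le2.
$$

Hence $M\le1+3\gamma^2$. Theorem 1 with $\Psi=I/2$ gives

$$
d\le\sum_j\min\{1,\,2k/N+2kj^{-\beta}\}^2\le C\big(k^{1/\beta}+k^2/N\big).
$$

For large $T$, the stated $k$ is at most $T/2$. Theorems 1 and 2 then bound the regret by

$$
C\left(\frac1k+\frac{k^{1/\beta}}T+\frac{k^2}{NT}+\frac{k^2}{T^2}\right).
$$

The first two terms have order $T^{-\beta/(\beta+1)}$. When $N\ge T$, the last two are $O(T^{-2/(\beta+1)})$, which suffices for $\beta\le2$. Under normality the last term is absent, by Proposition 1, and the third is at most $1/T$ when $N\ge T^2$.

*Part 2.* We use Assouad's hypercube construction (see Tsybakov, 2009). For an integer $J<N$, the vectors

$$
\phi_j(i)=\sqrt{2/N}\,\cos\big(\pi j(i-\tfrac12)/N\big),\qquad j=1,\dots,J,
$$

are orthonormal and orthogonal to $\mathbf 1$. For $\epsilon\in\{-1,1\}^J$, take normal returns with

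$$
\Sigma=\frac I2+\frac N{4J^\beta}\sum_j\phi_j\phi_j',\qquad w^*=\frac{\mathbf 1}N+\frac1{\sqrt{NJ}}\sum_j\epsilon_j\phi_j,\qquad\mu=\gamma\Sigma w^*.
$$

Here $\Sigma_{ii}\le1$ and $N|w^*|^2=2$. The leading $J$ eigenvalues equal $s=1/2+N/(4J^\beta)$ and the others equal $1/2$. All these markets therefore lie in $\mathcal M_\beta$, and they share one covariance matrix.

Choose $J=\lceil T^{1/(\beta+1)}\rceil$ and draw $\epsilon$ uniformly. The data are informative about $\epsilon_j$ only through

$$
\phi_j'\hat\mu\sim\mathcal N\big(\gamma s\epsilon_j/\sqrt{NJ},\ s/T\big).
$$

The squared ratio of its mean to its standard deviation is $\gamma^2sT/(NJ)\le\gamma^2$. Any guess of $\epsilon_j$ is therefore wrong with probability at least $\Phi(-\gamma)$, where $\Phi$ is the standard normal distribution function.

Apply this to the sign of $\phi_j'w$, for an arbitrary portfolio rule $w$. By (1), each wrong sign costs at least $\gamma s/(2NJ)$. The regret averaged over $\epsilon$ is thus at least

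$$
\frac{\gamma s\,\Phi(-\gamma)}{2N}\ge\frac{\gamma\,\Phi(-\gamma)}{8J^\beta}\ge C^{-1}T^{-\beta/(\beta+1)}.
$$

*Part 3.* Use the same markets with $J=\lceil(2k)^{1/\beta}\rceil\le N/2$. The proof of Part 1 of Theorem 1 gives

$$
\lambda_{\max}(\bar P)\le\frac{2ks}N=\frac kN+\frac k{2J^\beta}\le\frac12.
$$

Because $\mu=\gamma\Sigma w^*$,

$$
\Sigma^{1/2}(w^*-\bar w)=(I-\bar P)\Sigma^{1/2}w^*-\Sigma^{1/2}E_Sg_S.
$$

The last term does not depend on $\epsilon$. The values of this vector at $\epsilon$ and $-\epsilon$ are therefore at least $\sqrt{s/N}$ apart. In one of these two markets,

$$
U^*-U_k^*\ge\frac{\gamma s}{8N}\ge\frac\gamma{32J^\beta}\ge\frac1{Ck}.
$$

By Proposition 1, $E\,U(\hat w)\le U_k^*$, which completes the proof. $\square$
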